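# Memory required by a covering step to ensure convergence towards local minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *covering step* of Bouchet, Audet and Bourdin makes every accumulation point of a derivative-free method a local solution, but it reads the whole history of trial points. This paper determines how much of that history must be remembered. A deterministic step that knows the incumbent solution and the iteration counter can provide this guarantee if and only if its memory tends to infinity, however slowly. For an accuracy $\varepsilon$, the optimal number of bits is governed by the smallest cap of the covering ball. Its order is $\varepsilon^{-(n-1)/2}\log(1/\varepsilon)$ for the Euclidean norm, which is the cheapest norm, and $\varepsilon^{-(n-1)}$ for polyhedral norms, which are the most expensive. These bounds are attained with the same order of evaluations as a step that stores the entire history.

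## 1 Introduction

We are concerned with the problem
$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x), \tag{P}$$
where $n\ge2$ and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ need not be continuous. The *revealing step* [3, 4] adds to a direct search method a few trial points within a distance $r$ of the incumbent solution. In [4] their directions are prescribed, so no trial point has to be stored. Bouchet, Audet and Bourdin [6, Example 1] exhibit one such sequence of directions that fails when the incumbents oscillate between two places. Their *covering step* instead evaluates a point of the ball that is nearly farthest from all past trial points. It makes all accumulation points local solutions, whatever the other steps of the algorithm do [6, Theorem 2], and it has since been used in [7].

Thus the step that fails stores no trial point, and the step that works stores all of them. We ask *how much a covering step has to remember*. We know of no earlier study of this question. Work on farthest-point designs [13, 14] concerns a fixed domain, where one counter suffices to replay a design.

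This paper has two goals. The first is to identify the memory budgets that allow for the guarantee of [6]. Theorem 1 shows that they are those tending to infinity. In particular, no sequence of direction sets of bounded size, prescribed as a function of the iteration counter, provides it. The second goal is to quantify the memory required for a given accuracy. Theorem 2 does so for every norm, up to a logarithmic factor. Its bounds match up to constants for all $\ell_p$ norms and all polyhedral norms.

Note that the exponent $(n-1)/2$ is familiar from the entropy of convex bodies [8, 9] and from $\varepsilon$-kernels [1]. Those results approximate a given set. Here the covered set grows one point at a time, at places dictated by the other steps, and progress must survive repeated compression. Our construction uses Macbeath regions, whose relation to caps comes from [5, 11] and which serve in data structures in [2]. Our lower bound is in the spirit of the memory bounds for infinite games in [10].

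Section 2 states Theorems 1 and 2. Sections 3 and 4 prove their negative and positive parts. Section 5 discusses the norm and the number of iterations, and Section 6 gathers general comments. Appendix A proves some facts on convex sets.

**Notation:** We fix any norm $\|\cdot\|$, with closed unit ball $B$ and open balls $\mathcal B_r(x)$. Volume and cardinality are denoted by $|\cdot|$ and $\#$. A *cap of depth* $\delta$ is a set $\{y\in B:\xi(y)\ge1-\delta\}$, where $\xi$ is a linear form of dual norm $1$. We denote by $V(\delta)$ the smallest volume of such a cap. We also fix a bound $m\ge1$ on the number of covering points per iteration. The symbols $\lesssim$, $\asymp$ and $O$ hide constants depending only on $n$, $m$ and the norm.

## 2 Formal covering step with finite memory and main results

This section formalizes our model and states the two theorems.

**Definition 1 (covering step with memory).** A *covering step with memory* $(b_k)_{k\in\mathbb N}$ consists of a word $s^0\in\{0,1\}^{b_0}$ and of maps $\Theta^k$. The map $\Theta^k$ sends $(x,s)\in\mathbb R^n\times\{0,1\}^{b_k}$ to a set of at most $m$ points of $x+rB$ and a word in $\{0,1\}^{b_{k+1}}$.

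These maps are arbitrary. The iteration counter and the exact incumbent are available free of charge. Algorithm 1 inserts such a step into the framework of [6, Algorithm 2].

> **Algorithm 1.** Choose $x^0$ with $f(x^0)<+\infty$, and set $\mathcal H^0\triangleq\emptyset$. For $k\in\mathbb N$:
>
> - **covering step:** set $(\mathcal T^k,s^{k+1})\triangleq\Theta^k(x^k,s^k)$ and evaluate $f$ on $\mathcal T^k$;
> - **optional step:** if no point of $\mathcal T^k$ improves on $x^k$, evaluate $f$ on any finite set;
> - **update step:** add the evaluated points to $\mathcal H^k$ to form $\mathcal H^{k+1}$; let $x^{k+1}$ be a best one if it improves on $x^k$, and $x^k$ otherwise.

Let $\mathcal A$ be the set of accumulation points of $(x^k)$, and let $\mathcal H\triangleq\bigcup_k\mathcal H^k$. By construction,
$$\lim_k f(x^k)\le f(t)\qquad\text{for all }t\in\mathcal H. \tag{1}$$
We recall the assumption and the conclusion of [6, Theorem 2].

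**Assumption 1.** The function $f$ is bounded below, with bounded sublevel sets. Its restriction to $X\triangleq\{f<+\infty\}$ is lower semicontinuous. The set $X$ has a countable partition into sets $X_i\subseteq\mathrm{cl}(\mathrm{int}(X_i))$ such that each $f_{|X_i}$ is continuous.

**Property 1 (local optimality).** Under Assumption 1, all executions of Algorithm 1 satisfy $\lim_kf(x^k)=\inf f(\mathcal B_r(x^*))$ for all $x^*\in\mathcal A$, and this value is $f(x^*)$ if $x^*\in X$.

**Theorem 1.** *There exists a covering step with memory $(b_k)$ that has Property 1 if and only if $b_k\to+\infty$. When $b_k\not\to+\infty$, every step with this memory admits an execution, on a $C^\infty$ function satisfying Assumption 1, with an accumulation point that is not a local minimizer.*

The quantitative question involves an accuracy $\varepsilon>0$, a margin $\gamma\ge0$ and a bound $D$ on the incumbents. The full ball considered in [6] corresponds to $\gamma=0$.

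**Property 2 (approximate local optimality).** For all $1$-Lipschitz functions $f$ satisfying Assumption 1, all executions whose incumbents lie in $DB$ satisfy
$$f(x^*)\le\inf f\big(\mathcal B_{(1-\gamma)r}(x^*)\big)+\varepsilon r\qquad\text{for all }x^*\in\mathcal A.$$

We call iteration $k$ *uncovered* if some point of $\mathcal B_{(1-\gamma)r}(x^k)$ is at distance more than $\varepsilon r$ from $\mathcal H^k$.

**Theorem 2.** *There exists $\varepsilon_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$, $0\le\gamma\le\varepsilon_0$ and $D\ge5r$. Let $\delta\triangleq\max\{\varepsilon,\gamma\}$, and let $b^*$ be the least constant memory of a covering step that has Property 2. Then*
$$\frac{\delta}{V(\delta)}\log\Big(2+\frac{V(\delta)}{\varepsilon^n}\Big)\ \lesssim\ \frac{b^*}{(D/r)^n}\ \lesssim\ \min\Big\{\frac{\delta}{V(\delta)}\log\frac1\varepsilon,\ \varepsilon^{1-n}\Big\}.$$
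*The upper bound is attained by a step that evaluates at most one point per iteration and leaves $O((D/(\varepsilon r))^n)$ iterations uncovered.*

**Remark 1.** A covering oracle of parameter $\beta$ from [6] adds, at each uncovered iteration, a point at distance more than $\beta\varepsilon r$ from the history. A packing argument bounds the number of these iterations by $O((D/(\beta\varepsilon r))^n)$. Hence the compression in Theorem 2 preserves the order of this bound.

**Remark 2.** Determinism is essential. Suppose that the covering points are drawn independently and uniformly in the ball, as in [3], and that the optional step does not foresee the draws. By the conditional Borel–Cantelli lemma, almost surely every ball with rational center and radius that lies in infinitely many $\mathcal B_r(x^k)$ is hit. So $\mathcal H$ is dense around all accumulation points, contrary to a comment in [6, Section 4.1]. See [12] for a related use of random exploration.

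## 3 Proof of the lower bounds

Rescaling $x$ and $f$, we assume in this section that $r=1$.

### 3.1 Preliminary result

Fix a covering step. Any sequence $(x^k)$ determines words $s^k$ and sets $\mathcal T^k$, and $s^k$ depends only on $x^0,\dots,x^{k-1}$. We call $(x^k)$ *admissible* if it is bounded and if, for all $k$, the set $F_k\triangleq\mathrm{cl}\{x^l:l>k\}$ is disjoint from $\{x^k\}\cup\mathcal T^k$. The next proposition lets us choose the incumbents first and the objective function afterwards.

**Proposition 1.** *Let $(x^k)$ be admissible, let $P\triangleq\bigcup_k(\{x^k\}\cup\mathcal T^k)$, and let $Y$ be a compact set disjoint from $P$. There exists a coercive, $\frac14$-Lipschitz, $C^\infty$ function $f_0$, vanishing on $Y\cup\mathcal A$, with the following property. For all $g\in C_c^\infty(\mathbb R^n)$ vanishing on $P$, the sequence $(x^k)$ is an execution of Algorithm 1 on $f_0-g$, and $\mathcal H\subseteq P$.*

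*Proof.* The finite set $P_k\triangleq\bigcup_{l\le k}(\{x^l\}\cup\mathcal T^l)$ is disjoint from the closed set $F_k\cup Y$. Take $\phi_k\in C_c^\infty$ with values in $[0,1]$, equal to $1$ on $P_k$ and to $0$ on $F_k\cup Y$. Take $\psi$ smooth, coercive, $\frac18$-Lipschitz and zero on a closed ball containing $P\cup Y$. If $\alpha_k>0$ decreases fast enough, then $f_0\triangleq\psi+\sum_k\alpha_k\phi_k$ is smooth and $\frac14$-Lipschitz. It vanishes on $Y$ and on $\mathcal A=\bigcap_kF_k$.

Moreover, $f_0(x^k)=\sum_{l\ge k}\alpha_l$, and $f_0(t)\ge\sum_{l\ge k}\alpha_l$ for all $t\in\mathcal T^k$. Hence every covering step fails, and the optional step evaluating $x^{k+1}$ succeeds. ∎

### 3.2 Necessity in Theorem 1

Assume that $b_k\not\to+\infty$. Then $m2^{b_k}\le q$ for some integer $q$ and all $k$ in an infinite set $K$. Let $\mathcal T^k(x)$ be the union, over all words $s$, of the sets proposed by $\Theta^k(x,s)$. Say that a closed ball $\mathcal N$ *evades* a set $U$ if, for every nonempty open $O\subseteq\mathcal N$, infinitely many $k\in K$ admit some $x\in O$ with $\mathcal T^k(x)\cap U=\emptyset$. This property passes to sub-balls.

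Suppose that $\mathcal N$ evades $U$, and let $U_0,\dots,U_q,\mathcal N'$ be disjoint closed balls in $\mathcal N$. We claim that some sub-ball of $\mathcal N'$ evades $U\cup U_j$ for some $j$. Otherwise, shrinking $q+1$ times gives a nonempty open set $O\subseteq\mathcal N'$ such that, for each $j$, only finitely many $k\in K$ admit $x\in O$ with $\mathcal T^k(x)\cap(U\cup U_j)=\emptyset$. But a set of at most $q$ points misses some $U_j$. This contradicts the fact that $\mathcal N$ evades $U$.

We now build $(x^k)$ in stages. Start with $\mathcal N\triangleq B$, $U\triangleq\emptyset$, and a waiting ball $\mathcal N_0$ at distance more than $1$ from $B$. Each stage proceeds as follows.

1. Use the claim to add a ball $U_j$ to $U$, and to replace $\mathcal N$ by a sub-ball of $\mathcal N'$ that evades the new set $U$.
2. Choose a future iteration $k\in K$ and $x\in\mathcal N$ with $\mathcal T^k(x)\cap U=\emptyset$.
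3. At each remaining iteration before $k$, take the center of $\mathcal N_0$ as the incumbent. Then shrink $\mathcal N_0$ to a ball avoiding this point and its covering points.
4. Set $x^k\triangleq x$. Shrink $\mathcal N$ to a ball of at most half its radius that avoids $\{x\}\cup\mathcal T^k(x)$.

After each stage, all points generated so far lie outside $U\cup\mathcal N\cup\mathcal N_0$, and $\mathcal N\cap U=\emptyset$. Hence the sequence is admissible, and $P$ misses the final set $U$. The balls $\mathcal N$ shrink to a point $x^*\in\mathcal A$, and the centers $y_1,y_2,\dots$ of the balls added to $U$ converge to $x^*$.

Apply Proposition 1 with $Y\triangleq\{x^*,y_1,y_2,\dots\}$. Take for $g$ a rapidly convergent sum of bump functions, positive at each $y_i$ and zero outside $U$. Then $f\triangleq f_0-g$ satisfies $f(y_i)<0=f(x^*)$ for all $i$, so $x^*$ is not a local minimizer. ∎

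### 3.3 Lower bound in Theorem 2

The idea is to place many incumbents so that each one has a cap that no other one can reach. The step must then keep a separate record for each cap.

**Proposition 2.** *In the setting of Theorem 2, there exists*
$$\Lambda\gtrsim D^n\frac{\delta}{V(\delta)}\log\Big(2+\frac{V(\delta)}{\varepsilon^n}\Big)$$
*such that the following holds for every covering step, with $K\triangleq\{k:b_k\le\Lambda\}$.*

*a) If $K$ is infinite, then Property 2 fails.*

*b) If $K$ contains $J$ indices, then some execution with incumbents in $DB$ has at least $J/2$ uncovered iterations.*

*Proof.* **Sites.** Let $\delta'\triangleq64m\delta$, and take $\varepsilon_0$ so small that $\delta'\le\frac12$. Let $\mathcal C$ be a smallest cap of depth $\delta'$, with linear form $\xi$. By Proposition 8.a), $|\mathcal C|\asymp|\mathcal C-\mathcal C|\asymp V(\delta)$, and $\mathcal C$ contains a ball $c+\frac{\delta'}2B$.

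Take a maximal set $Z\subseteq B\cap\ker\xi$ such that the sets $z+\mathcal C$, $z\in Z$, are pairwise disjoint. The sets $z+(\mathcal C-\mathcal C)$ cover $B\cap\ker\xi$. Since $\delta'B\subseteq\mathcal C-\mathcal C$, the sets $z+2(\mathcal C-\mathcal C)$ cover $(B\cap\ker\xi)+\delta'B$. Comparing volumes gives $\#Z\gtrsim\delta/V(\delta)$. Moreover,
$$(z+\mathcal C)\cap(z'+B)=\emptyset\qquad\text{for distinct }z,z'\in Z, \tag{2}$$
because a common point would satisfy $\xi\ge1-\delta'$ and thus lie in $z'+\mathcal C$.

The ball $(D-2)B$ contains a $5$-separated set that has at least two points and cardinality $\gtrsim D^n$. Call one of its points $z_0$, and translate $Z$ to each of the others. This gives *sites* $z_1,\dots,z_M$ with $M\gtrsim D^n\delta/V(\delta)$.

**Candidates.** Take a maximal subset of $\frac12(\mathcal C+c)$ with mutual distances larger than $8\varepsilon$. Its cardinality $L$ satisfies
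$$L\ge\frac{|\mathcal C|}{(16\varepsilon)^n|B|}\ge(2m)^n\ge4m^2.$$
For $i\ge1$, let $Y_i$ be its translate by $z_i$. Each $y\in Y_i$ satisfies $y+16\delta B\subseteq z_i+\mathcal C$. Together with (2), the $5$-separation and $\xi(y-z_i)\ge\frac12$, this gives two facts for $y\in Y_i$ and $p\in z_j+\varepsilon B$:

- if $j\ne i$, then $p+B$ misses $y+4\varepsilon B$;
- if $j=i$, then $4\varepsilon<\|y-p\|<1-\gamma$.

Set $\Lambda\triangleq\frac M2\log_2L$, which has the announced order.

**Incumbents.** Define nested closed balls $\mathcal N_i^k$ with centers $p_i^k$, for $0\le i\le M$. Let $\mathcal N_i^0\triangleq z_i+\varepsilon B$. Choose $\mathcal N_i^{k+1}\subseteq\mathcal N_i^k$ to avoid the finite set made of all $p_j^k$ and all points proposed by $\Theta^k(p_j^k,s)$, over all $j$ and $s$. Every sequence of the form $x^k=p^k_{i(k)}$ is then admissible and lies in $DB$.

**Counting.** Say that a word $s$ *catches* a tuple $(y_1,\dots,y_M)\in\prod_iY_i$ at iteration $k$ if, for all $i\ge1$, the step $\Theta^k(p_i^k,s)$ proposes a point of $y_i+4\varepsilon B$. A point lies within $4\varepsilon$ of at most one element of $Y_i$, so a word catches at most $m^M$ tuples. Call a tuple *safe* at $k$ if no word catches it. For $k\in K$, the proportion of tuples that are not safe is at most $2^\Lambda(m/L)^M\le\frac12$.

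Hence some tuple is safe at infinitely many iterations in case a), and at half of the $J$ given iterations or more in case b). Fix this tuple. When it is safe at $k$, choose $i\ge1$ such that $\Theta^k(p_i^k,s^k)$ proposes no point of $y_i+4\varepsilon B$, and set $x^k\triangleq p_i^k$. Otherwise set $x^k\triangleq p_0^k$. By the two facts above, $P$ misses all the balls $y_i+4\varepsilon B$. Each safe iteration is therefore uncovered, and Proposition 1 gives b).

In case a), some $i\ge1$ is chosen infinitely often. It yields $x^*\in\mathcal A$ with $\|y_i-x^*\|<1-\gamma$. Apply Proposition 1 with $Y\triangleq\{y_i\}$. Take $g$ smooth, $\frac34$-Lipschitz and supported in $y_i+4\varepsilon B$, with $g(y_i)=2\varepsilon$. Then $f\triangleq f_0-g$ is $1$-Lipschitz and $f(x^*)-f(y_i)=2\varepsilon$, so Property 2 fails. ∎

## 4 Proof of the upper bounds

We call a step *idle* when it proposes no point and leaves its word unchanged. Both upper bounds follow from the next proposition.

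**Proposition 3.** *In the setting of Theorem 2, there is a covering step that does not depend on $k$, proposes at most one point, and has a memory obeying the upper bound. Along any sequence of incumbents in $DB$, it is idle at all but $O((D/(\varepsilon r))^n)$ iterations. Whenever it is idle at $x^k\in DB$, every point of $\mathcal B_{(1-\gamma)r}(x^k)$ is within $\varepsilon r$ of a point that it proposed earlier.*

### 4.1 Reduction to a local scheme

Let $\zeta\triangleq\varepsilon/10$ and $\eta\triangleq\delta/10$, and rescale so that $r=1+\zeta$. Let $G$ be the multiple of $\mathbb Z^n$ whose covering radius is $\zeta$. We call its points *targets*, and we now call *sites* the targets in $\frac1{10}B$.

A *local scheme* receives sites one at a time. At a site $x$, it either evaluates a target in $x+B$ or stays idle. We require that it makes $O(\varepsilon^{-n})$ evaluations in total, and that it is idle only if it has already evaluated all targets in $x+(1-\eta)B$.

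Such a scheme yields Proposition 3, with its memory multiplied by $O((D/r)^n)$. Indeed, place one copy at each point of a maximal $\frac1{10}$-separated subset of $G\cap(D+\zeta)B$. Round $x^k$ to a nearest target $x$, and pass $x$ to a copy located within $\frac1{10}$ of it. The proposed point is within $1+\zeta=r$ of $x^k$. Any $y\in\mathcal B_{(1-\gamma)r}(x^k)$ is within $1-\gamma+2\zeta$ of $x$. Moving $y$ towards $x$ by at most $4\zeta$ brings it into $x+(1-\eta-\zeta)B$. So $y$ is within $5\zeta\le\varepsilon r$ of a target in $x+(1-\eta)B$.

We give two local schemes, one for each term of the minimum in Theorem 2. Both begin by evaluating all targets in $\frac9{10}B$. These are reachable from every site, so one counter suffices. All evaluated targets lie in $\frac{11}{10}B$. Ties are broken by fixed rules.

### 4.2 A local scheme with $O(\varepsilon^{1-n})$ bits

At a site $x$, evaluate a target $t\in x+B$ of least norm among those not yet evaluated, and stay idle if there is none. No target is evaluated twice. It remains to encode the set of evaluated targets.

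Let $U$ be the union of $\frac9{10}B$ and of the sets $(x+B)\cap\|t\|B$ over the past evaluations of this kind. All evaluated targets lie in $U$. All targets in $\lambda U$ have been evaluated, for $0<\lambda<1$.

Call a cube *mixed* if it contains an evaluated target and a non-evaluated one. By Proposition 8.c), a mixed cube of diameter $\tau<\frac1{20}$ lies in $(1+10\tau)U\setminus(1-20\tau)U$, which has volume $O(\tau)$. Hence there are $O(\tau^{1-n})$ mixed dyadic cubes of diameter $\tau$. Also, a mixed cube has diameter $\gtrsim\varepsilon$.

Start from a cube containing $2B$ and subdivide the mixed cubes only. The resulting tree has $O(\varepsilon^{1-n})$ nodes, and two bits per node describe the set of evaluated targets.

### 4.3 A local scheme with $O(\frac{\delta}{V(\delta)}\log\frac1\varepsilon)$ bits

This scheme organizes its work into tasks that several sites may advance. It periodically forgets a thin layer of what it has done.

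**Macbeath regions.** Let $\mathcal M(u)\triangleq\{z:u\pm z\in B\}$. For $u\in B$, this set is convex and symmetric about $0$. By convexity of $B$,
$$\mathcal M(\lambda u+(1-\lambda)u')\supseteq\lambda\mathcal M(u)+(1-\lambda)\mathcal M(u')\qquad(u,u'\in B,\ 0\le\lambda\le1). \tag{3}$$
In particular, $\mathcal M(u+z)\supseteq\frac12\mathcal M(u)$ for $z\in\frac12\mathcal M(u)$. Also, if $y-x=(\rho+\rho')u$ with $\rho,\rho'>0$, then
$$x+\rho u+\min\{\rho,\rho'\}\mathcal M(u)\subseteq(x+\rho B)\cap(y+\rho'B). \tag{4}$$

Let $v\triangleq\min\{|\mathcal M(u)|:\|u\|\le1-\eta\}$. Proposition 8 gives $V(\delta)\lesssim v\lesssim\eta$. The function $u\mapsto|\mathcal M(u)|$ is continuous and vanishes for $\|u\|\ge1$. For $d\neq0$, define
$$\nu(d)\triangleq\min\{\sigma>0:|\mathcal M(d/\sigma)|\ge v\}.$$
Then $\|d\|\le\nu(d)\le\|d\|/(1-\eta)$. Moreover $|\mathcal M(d/\sigma)|\le v$ for $\sigma\le\nu(d)$, with equality at $\sigma=\nu(d)$.

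**The scheme.** The word describes a family of open balls centered at sites, and a list of *tasks*. A task consists of a convex set $E$ and of a target called its pointer. A target is *recorded* if it lies in a stored ball, or if it lies in $E+\frac12B$ for some task and is lexicographically at most the pointer of that task. Let $R$ be the set of unrecorded targets, and let $d_R(x)\triangleq\mathrm{dist}(x,R)$.

Initially there is no task, and the only ball is the largest open ball centered at $0$ whose targets all lie in $\frac9{10}B$. Let $\theta\triangleq6^{-n}/10$, and let $\ell$ be an integer chosen below. At a site $x$, proceed as follows.

1. Choose $t\in R$ minimizing $\sigma\triangleq\nu(t-x)$. If $\sigma>1$, stay idle.
2. Call a task *available* if $E\subseteq x+\frac12B$ and $E+\frac12B$ meets $R$. If none is available, set $u\triangleq(t-x)/\sigma$ and create the task $E\triangleq t-\frac12u+\theta\mathcal M(u)$.
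3. Choose an available task. Evaluate the lexicographically least point of $R\cap(E+\frac12B)$, and make it the pointer of this task.
4. If there are $\ell$ tasks, *compress*: delete all tasks and replace the stored balls by those of Proposition 5 below.

Step 3 evaluates a target in $x+B$ and records exactly that new target. A compression will record nothing new and will keep the targets of $\frac9{10}B$ recorded. Thus all recorded targets have been evaluated, and $0.8<d_R(x)\le1.5$ at all sites when $\varepsilon_0$ is small. If the scheme is idle at $x$, then $d_R(x)>1-\eta$, as required.

For a newly created task, $\rho\triangleq\sigma-\frac12$ lies in $[0.3,0.5]$, and $E$ is centered at $x+\rho u$. By (4) and the choice of $t$,
$$E\subseteq(x+\rho B)\cap(t+\tfrac12B)\qquad\text{and}\qquad d_R(x)\ge\sigma-\eta. \tag{5}$$
In particular the new task is available, so Step 3 is well defined.

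**Proposition 4.** *The sets $E$ of the tasks in the list are pairwise disjoint, and each has volume $\theta^nv$.*

*Proof.* The volume follows from the definition of $\nu$. Let task $j$ be older than task $i$, and index their data accordingly. Write $\mathcal M_i\triangleq\mathcal M(u_i)$ and $w_i\triangleq t_i-\frac12u_i$, and likewise for $j$. Suppose that $y=w_i+\theta z_i=w_j+\theta z_j$ with $z_i\in\mathcal M_i$ and $z_j\in\mathcal M_j$. Then
$$u\triangleq\frac{t_i-x_j}{\sigma_j}=\frac1{2\sigma_j}\,(u_i-2\theta z_i)+\frac{\rho_j}{\sigma_j}\Big(u_j+\frac{\theta}{\rho_j}z_j\Big).$$
This is a convex combination with both weights at least $\frac13$. So (3) gives $\mathcal M(u)\supseteq\frac16(\mathcal M_i+\mathcal M_j)$.

The set $R$ only shrinks between compressions, so $t_i$ was unrecorded when task $j$ was created. Hence $\nu(t_i-x_j)\ge\sigma_j$ and $|\mathcal M(u)|\le v$. It follows that $|\mathcal M_i+\mathcal M_j|\le6^n|\mathcal M_i|$.

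Let $z\in\mathcal M_j$ have gauge $\tau>0$ with respect to $\mathcal M_i$. Then $\mathcal M_i+[-z,z]$ contains $\lfloor\tau\rfloor+1$ translates of $\mathcal M_i$ with disjoint interiors, so $\tau\le6^n$. Thus $\mathcal M_j\subseteq6^n\mathcal M_i$, and
$$E_j\subseteq y+2\theta\mathcal M_j\subseteq w_i+\theta(1+2\cdot6^n)\mathcal M_i\subseteq w_i+\rho_i\mathcal M_i\subseteq x_i+\tfrac12B.$$
Also $t_i\in y+\frac12B\subseteq E_j+\frac12B$ by (5). So task $j$ was available when task $i$ was created, which contradicts Step 2. ∎

**Compression.** Define $h_R(y)\triangleq\max_x(d_R(x)-\|y-x\|)$, where $x$ ranges over the sites. This function is $1$-Lipschitz, satisfies $h_R\le\mathrm{dist}(\cdot,R)$, and does not decrease when $R$ shrinks.

For $s\le0.6$, the set $\{h_R\ge s\}$ is a union of balls that each contain $\frac1{10}B$. Moreover $\{h_R\ge s\}=\{h_R\ge s'\}+(s'-s)B$ for $s<s'\le0.6$. Proposition 8.c) then provides a constant $\kappa$ such that
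$$|\{s\le h_R\le s'\}|\le\kappa(s'-s)\qquad(-1\le s<s'<0.6). \tag{6}$$

**Proposition 5.** *There are $O(\eta/v)$ sites $x$, including $0$, whose balls $\mathcal B_{d_R(x)}(x)$ cover $\{h_R\ge3\eta\}$.*

*Proof.* Select the site $0$. While some $y_i$ with $h_R(y_i)\ge3\eta$ is not covered, select a site $x_i$ attaining the maximum in $h_R(y_i)$. This site is new, so the process ends.

We have $\|y_i\|>\frac9{10}$, and all targets outside $\frac{11}{10}B$ are unrecorded. Hence $h_R(y_i)\le0.2+3\zeta\le0.3$. Set
$$a_i\triangleq d_R(x_i)-\tfrac12,\qquad a_i'\triangleq\tfrac12-h_R(y_i)+2\eta,\qquad\mathcal L_i\triangleq(x_i+a_iB)\cap(y_i+a_i'B).$$
Both radii are at least $\frac15$, and $a_i+a_i'=\|y_i-x_i\|+2\eta\le2$. So (4) applies with a vector $u$ of norm at most $1-\eta$, and $|\mathcal L_i|\ge5^{-n}v$.

On $\mathcal L_i$ we have $\frac12\le h_R\le\frac12+2\eta$. If $\mathcal L_i$ met $\mathcal L_j$ for some $j<i$, then $\|y_i-x_j\|\le a_i'+a_j<d_R(x_j)$, and $y_i$ would have been covered. The sets $\mathcal L_i$ are thus disjoint, and (6) bounds their number by $O(\eta/v)$. ∎

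**Number of evaluations.** Consider one compression. Let $R_0$ be the unrecorded set when the current list was empty. Let $R$ and $R'$ be the unrecorded sets just before and just after the compression. Then $R\subseteq R'$, and $R'$ misses $\{h_R\ge3\eta\}$. Therefore $d_{R'}\ge d_R-3\eta$ at all sites, and $h_{R'}\ge h_R-3\eta$.

Let $\Phi(R)\triangleq|\{h_R>\frac12\}|$. By (5), each of the $\ell$ sets $E$ lies in $\{h_{R_0}\le\frac12\}\cap\{h_R\ge\frac12-\eta\}$. Proposition 4 and (6) give
$$\Phi(R')\ge|\{h_R\ge\tfrac12-\eta\}|-4\kappa\eta\ge\Phi(R_0)+\ell\theta^nv-4\kappa\eta.$$
Choose $\ell\triangleq\lceil(4\kappa+1)\eta/(\theta^nv)\rceil$. Then $\Phi(R')\ge\Phi(R_0)+\eta$. Since $\Phi\le|2B|$, there are $O(1/\eta)$ compressions.

Just before a compression, every recorded target satisfies $h_R\ge-\eta$. This holds for the stored balls because they miss $R$, and for the tasks by (5). So $R'\setminus R\subseteq\{-\eta\le h_R\le3\eta\}$. The Voronoi cells of these targets lie in $\{-2\eta\le h_R\le4\eta\}$, and (6) gives $\#(R'\setminus R)\lesssim\eta\varepsilon^{-n}$.

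In total, targets are forgotten $O(\varepsilon^{-n})$ times. Each evaluation records one target, and $O(\varepsilon^{-n})$ targets are recorded at any time. Hence the scheme makes $O(\varepsilon^{-n})$ evaluations.

**Memory.** A ball is described by its center and by a target realizing its radius. A task is described by $x$, $t$ and its pointer. The word thus lists $O(\eta/v)=O(\delta/V(\delta))$ points of $G\cap2B$, each with $O(\log\frac1\varepsilon)$ bits. This proves Proposition 3. ∎

### 4.4 End of the proofs of Theorems 1 and 2

**Proof of Theorem 2.** The lower bound is Proposition 2.a). For the upper bound, use the step of Proposition 3, whose idle iterations are not uncovered. Let $x^*\in\mathcal A$ and $y\in\mathcal B_{(1-\gamma)r}(x^*)$. Then $y\in\mathcal B_{(1-\gamma)r}(x^k)$ at some idle iteration $k$, so $\|t-y\|\le\varepsilon r$ for some $t\in\mathcal H$. By (1), $f(x^*)\le f(t)\le f(y)+\varepsilon r$. ∎

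**Proof of Theorem 1.** Section 3.2 proves necessity. Assume that $b_k\to+\infty$. Let $S_j$ be the step of Proposition 3 for $\varepsilon=2^{-j}\varepsilon_0$, $\gamma=0$ and $D=(5+j)r$, kept idle outside $DB$. Switch $S_j$ on once the budget permanently accommodates the words of $S_0,\dots,S_j$. At each iteration, run only the first switched-on step that is not idle, if there is one.

Each $S_j$ runs finitely many times, so each $S_j$ is idle at all large iterations. Hence $\mathcal B_r(x^*)\subseteq\mathrm{cl}(\mathcal H)$ for all $x^*\in\mathcal A$.

We conclude as in [6]. Any $y\in\mathcal B_r(x^*)\cap X_i$ is a limit of points of $\mathcal H\cap\mathrm{int}(X_i)$, so (1) gives $\lim_kf(x^k)\le f(y)$. Infinitely many incumbents lie in $\mathcal B_r(x^*)$, so $\lim_kf(x^k)=\inf f(\mathcal B_r(x^*))$. If $x^*\in X$, lower semicontinuity shows that this value is $f(x^*)$. ∎

## 5 Discussion on Theorem 2

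This section makes Theorem 2 explicit for the usual norms, and then expresses it in terms of the number of iterations. We take $\gamma=0$ and fix $D/r\ge5$, on which the constants may now depend.

### 5.1 Influence of the norm

**Proposition 6.** *For every norm, $\varepsilon^{-(n-1)/2}\log\frac1\varepsilon\lesssim b^*\lesssim\varepsilon^{-(n-1)}$. For polyhedral norms, $b^*\asymp\varepsilon^{-(n-1)}$. For the $\ell_p$ norm with $1<p<\infty$,*
$$b^*\asymp\varepsilon^{-(n-1)/\min\{p,2\}}\log\tfrac1\varepsilon .$$

*Proof.* The smallest centered Euclidean ball containing $B$ touches its boundary. The cap at a contact point shows that $V(\varepsilon)\lesssim\varepsilon^{(n+1)/2}$. Since $s\mapsto\log(2+s)/s$ decreases, Theorem 2 gives the first claim. A cap exposing a vertex of a polytope has volume $O(\varepsilon^n)$, which gives the second.

For the third, let $\bar p\triangleq\min\{p,2\}$. It suffices to show that $V(\varepsilon)\asymp\varepsilon^{1+(n-1)/\bar p}$. The upper estimate was just proved for $p\ge2$. For $p<2$, it follows from the cap $\{y\in B:y_1\ge1-\varepsilon\}$.

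Conversely, the gradient of the norm is $(\bar p-1)$-Hölder near the unit sphere. Hence $\|e+z\|\le1+O(\|z\|^{\bar p})$ when $\xi$ supports $B$ at $e$ and $z\in\ker\xi$ is small. So, for a small constant $c>0$, every cap of depth $\varepsilon$ contains the points $(1-s)(e+z)$ with $\frac\varepsilon2\le s\le\varepsilon$, $z\in\ker\xi$ and $\|z\|\le c\,\varepsilon^{1/\bar p}$. These form a set of the required volume. ∎

### 5.2 Memory after $k$ iterations

A covering oracle needs no prescribed accuracy, but it holds about $k$ points at iteration $k$. For the Euclidean norm, $o(\sqrt k)$ bits give the same covering rate.

**Proposition 7.** *For the Euclidean norm, some covering step with $b_k=O(k^{(n-1)/(2n)}\log k)$ leaves $O(\varepsilon^{-n})$ iterations uncovered, simultaneously for all $\varepsilon\le\varepsilon_0$ and all executions in $DB$. Every step with this guarantee satisfies $\max_{l<k}b_l\ge c\,k^{(n-1)/(2n)}\log k$ for some $c>0$ and all large $k$.*

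*Proof.* Take the steps $S_j$ of Proposition 3 with $\varepsilon_j\triangleq2^{-j}\varepsilon_0$ and the fixed value of $D$. At each iteration, run the first one that is not idle. At an iteration that is uncovered for $\varepsilon_j$, one of $S_0,\dots,S_j$ runs. This happens $O(\varepsilon_j^{-n})$ times.

The step $S_{j+1}$ runs only after $S_j$ has covered a ball, which takes $\gtrsim\varepsilon_j^{-n}$ iterations. Until then it needs no memory. Summing the geometric series given by Proposition 6 yields the bound on $b_k$.

Conversely, suppose that a step leaves at most $A\varepsilon^{-n}$ iterations uncovered. For large $k$, choose $\varepsilon$ such that $A\varepsilon^{-n}=k/3$. By Proposition 2.b), some $l<k$ satisfies $b_l>\Lambda\gtrsim\varepsilon^{-(n-1)/2}\log\frac1\varepsilon$. ∎

## 6 General comments and extensions for future work

The polynomial cost in Theorem 2 comes entirely from the outer layer of the covering ball. For a fixed margin $\gamma>0$, the optimal memory is of order $(D/r)^n\log\frac1\varepsilon$. In practice, it is therefore much cheaper to sample in a ball somewhat larger than the one on which optimality is claimed.

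Our results have three limitations. First, the lower bounds concern steps that do not read function values, as is the case for the oracles of [6]. They also use the freedom that [6, Theorem 2] leaves to the optional step, so a specific poll step may allow for less memory. Second, we count the bits carried between iterations, and not the time or workspace used within one. Third, a logarithmic gap remains in Theorem 2 when $V(\delta)/\varepsilon^n$ grows more slowly than every power of $1/\varepsilon$. We do not know whether the lower bound is always attained.

Table 1 summarizes the results for fixed $D/r$.

| Guarantee | Norm | Optimal memory in bits |
|---|---|---|
| Property 1 | any | any sequence tending to $+\infty$ |
| Property 2, fixed $\gamma>0$ | any | $\asymp\log(1/\varepsilon)$ |
| Property 2, $\gamma=0$ | $\ell_p$, $2\le p<\infty$ | $\asymp\varepsilon^{-(n-1)/2}\log(1/\varepsilon)$ |
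| Property 2, $\gamma=0$ | $\ell_p$, $1<p<2$ | $\asymp\varepsilon^{-(n-1)/p}\log(1/\varepsilon)$ |
| Property 2, $\gamma=0$ | polyhedral, including $\ell_1$ and $\ell_\infty$ | $\asymp\varepsilon^{-(n-1)}$ |

*Table 1: Memory required by a deterministic covering step.*

## Appendix A. Proofs of auxiliary results

The following facts are classical. The first claim of b) is a form of the comparison between caps and Macbeath regions in [5, 11].

**Proposition 8.** *Let $0<\delta\le1$.*

*a) A cap $\mathcal C$ of depth $\delta$ contains a ball of radius $\delta/2$, and $|\mathcal C-\mathcal C|\le(n+1)^n|\mathcal C|$. Moreover $V(\delta)\le V(\lambda\delta)\le\lambda^nV(\delta)$ for $\lambda\ge1$.*

*b) If $\|u\|\le1-\delta$, then $|\mathcal M(u)|\ge(n+1)^{-n}V(\delta)$. If $\|u\|=1-\delta$, then $|\mathcal M(u)|\lesssim\delta$.*

*c) If $U$ is a union of convex sets that each contain $\frac1{10}B$, then $\lambda U+\tau B\subseteq(\lambda+10\tau)U$ for all $\lambda,\tau\ge0$.*

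*Proof.* We use Minkowski's theorem that a convex body $Q$ with centroid $c$ satisfies $-(Q-c)\subseteq n(Q-c)$. It implies
$$Q-Q\subseteq(n+1)(Q-c). \tag{7}$$

For a), let $e\in B$ satisfy $\xi(e)=1$. The cap contains $(1-\frac\delta2)e+\frac\delta2B$, and (7) bounds $|\mathcal C-\mathcal C|$. The homothety of center $e$ and ratio $1/\lambda$ maps the cap of depth $\lambda\delta$ into the cap of depth $\delta$.

For b), let $Q$ be the polar of $B-u$. The polar $\mathcal M(u)^\circ$ is the convex hull of $Q\cup(-Q)$, so it lies in $Q-Q$. By (7), the centroid $c$ of $Q$ satisfies $c+\frac1{n+1}\mathcal M(u)^\circ\subseteq Q$. Thus every $y\in B-u$ with $\langle c,y\rangle\ge0$ lies in $(n+1)\mathcal M(u)$. So $u+(n+1)\mathcal M(u)$ contains the intersection of $B$ with a closed half-space containing $u$. This intersection contains a cap of depth $\delta$, which proves the first claim. If $\|u\|=1-\delta$, take $\xi$ of dual norm $1$ with $\xi(u)=1-\delta$. Then $\mathcal M(u)\subseteq B\cap\{|\xi|\le\delta\}$, which proves the second.

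For c), each convex set $Q$ of the union satisfies $\lambda Q+\tau B\subseteq\lambda Q+10\tau Q=(\lambda+10\tau)Q$. ∎
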